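# SHARP WORST-CASE LIMITS OF CONVEX APPROXIMATION FOR BUY-AND-HOLD INDEX TRACKING WITH MEAN ABSOLUTE ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The return tracking error of a long-only buy-and-hold portfolio is not convex in the holdings. Li, Yang, Zhu and Li replaced it by a convex function and bounded the loss. We determine how far such bounds can be improved by any convex model, in the worst case over markets and portfolio sizes. Let $D$ be the horizon $T$ times the mean absolute error, in units of the smallest gross return of the index. Suppose that a model uses integer variables only to select assets and admits every portfolio of level at most $D<1$. Then in some market it also admits a portfolio of level at least $\Phi(D)-O(T^{-1/2})$, where $\Phi(D)=D+\frac7{12}D^2+\cdots$ is explicit. A mixed-integer linear model of polynomial size attains $\Phi$ up to an arbitrarily small loss. For $D\ge1$ and unrestricted asset returns, no bound independent of $T$ exists. For logarithmic returns the sharp bound is $2\sqrt{e^D-1}\arctan\sqrt{e^D-1}-D$ at every level. For fixed $D$ and large $T$, we also find the order of the best accuracy with $b\le\sqrt T$ additional binary variables, and the best bound for mean square error, without such variables, within a factor of 3.

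## 1. Introduction.

An index fund tries to follow a market index with a limited number of assets and little trading. The simplest policy is to buy fixed quantities and keep them. The weights of such a portfolio drift with prices, so each of its returns is a ratio of two linear functions of the quantities. The tracking problem therefore has two difficulties: the choice of assets is combinatorial, and the objective stays non-convex after that choice is made.

The first difficulty is known to cause NP-hardness ([6], [13]). The second is usually handled by a heuristic or by a change of objective. [2] applied an evolutionary method to the non-convex error with logarithmic returns. [3] obtained linear models from regression, [5] compared values instead of returns, and [14] gave a formulation that addresses both. We refer to [4] for a recent survey and to [12] for a recent model without rebalancing.

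The closest work is that of Li, Yang, Zhu and Li [7]. They used simple returns and replaced the portfolio value in each denominator by a multiple of the index. Suppose that the mean absolute error of this approximation is $\epsilon_1$. The proof of their Proposition 1 bounds the true error by
$$\epsilon_1+C(T)A(T\epsilon_1+\epsilon_2).\tag{1}$$
Here $A$ bounds the portfolio returns, $C(T)$ bounds the ratio of the largest to the smallest index value, and $\epsilon_2$ accounts for transaction costs. Their Proposition 2 is a qualitative converse. We know of no stronger published guarantee for a convex approximation of this objective, and of no lower bound.

In this work we allow every convex model, of any size and with any dependence on the data. The best worst-case guarantee for the total absolute error is described by two functions:
$$\Phi(D)=\ln\frac1{1-D}+\int_0^D\frac{q\,(e^{D-q}-1)}{(2-q)(q+e^{D-q}-1)}\,dq,\qquad 0\le D<1,$$
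$$\Psi(D)=2\sqrt{e^D-1}\,\arctan\sqrt{e^D-1}-D,\qquad D\ge0.$$
The first applies to the simple returns of [7], and the second to the logarithmic returns of [2]. Both have ratio $1+O(D)$ to $D$. In contrast, the approximation of [7] can lose a factor of order $(AT)^2$ at arbitrarily small errors. Simple returns were adopted in [7] to make a convex approximation possible. In the worst case, however, logarithmic returns are the easier ones to convexify: $\Psi\le\Phi$ on $[0,1)$, and only $\Psi$ stays finite at $D=1$.

Several of our tools are borrowed. The sharp inequalities use the Bellman function method (see [11]). The network model follows the flow description of dynamic programs in [10], with conic arc constraints as in [9]. The counting of convex pieces follows the midpoint argument of [8] and disjunctive programming ([1]).

Section 2 defines the models. Section 3 proves the sharp bounds. Section 4 constructs a nearly optimal model and studies additional binary variables. Section 5 gives numerical values, and Section 6 concludes.

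## 2. Problem formulation.

### 2.1. Preliminary.

There are $N$ assets with prices $S_i(t)>0$ and an index $I(t)>0$, for $t=0,\dots,T$. A *path* is a positive vector $v=(v(0),\dots,v(T))$. A nonzero portfolio $c\ge0$ has the path $v(t)=\sum_i c_iS_i(t)$. Put
$$g_t=\frac{I(t+1)}{I(t)},\qquad e_t(v)=\frac{v(t+1)}{v(t)}-g_t,$$
and define
$$F(v)=\sum_{t=0}^{T-1}|e_t(v)|,\qquad F_2(v)=\sum_{t=0}^{T-1}e_t(v)^2,\qquad L(v)=\sum_{t=0}^{T-1}\Big|\ln\frac{v(t+1)}{g_tv(t)}\Big|.$$
Thus $F/T$ and $F_2/T$ are the mean absolute and mean square errors, and $L/T$ is the mean absolute error of logarithmic returns. None of them changes when $v$ is scaled. If $v=\sum_kv_k$, then
$$e_t(v)=\sum_k\frac{v_k(t)}{v(t)}\,e_t(v_k).\tag{2}$$

Let $g=\min_tg_t$. Multiplying all prices and the index at time $t$ by $g^{T-t}$ divides each $g_t$ and $e_t$ by $g$. It changes neither $L$ nor the prices at time $T$. Unless stated otherwise, we therefore assume
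$$g_t\ge1\quad\text{for all }t.\tag{3}$$
For a general index, read $F/g$ for $F$ and $F_2/g^2$ for $F_2$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $D$, except in expansions as $D\to0$.

### 2.2. Practical constraints.

As in [7], a vector $z\in\{0,1\}^N$ selects $K$ assets. A pair $(c,z)$ is *feasible* if it meets the budget, transaction cost, position and cardinality constraints. Our upper bounds use only that these are mixed-integer linear constraints, involve only prices at time $T$, and force $c\ge0$, $c\ne0$.

An instance is *free* if $K=N$, the capital is 1, the position limits are 0 and 1, and the transaction costs and their allowance are zero. Then $z=(1,\dots,1)$, and the feasible portfolios are all $c\ge0$ with $v(T)=1$.

### 2.3. Approximate models.

A *$b$-model* for an instance is a convex set $Q$ of points $(c,z,u,\zeta)$, where $u$ has any finite dimension and $\zeta\in\mathbb R^b$. It *accepts* a feasible pair $(c,z)$ if $(c,z,u,\zeta)\in Q$ for some $u$ and some $\zeta\in\{0,1\}^b$. It has the *guarantee* $(D,D')$ if

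- it accepts every feasible portfolio with $F\le D$, and
- every portfolio that it accepts has $F\le D'$.

Let $\Gamma_b(D,T)$ be the infimum of the $D'$ such that every instance with horizon $T$ has a $b$-model with guarantee $(D,D')$. We use the same terms for other error measures.

The approximation of [7] is
$$\bar F(v)=\sum_t\Big|\frac{v(t+1)-v(t)}{\bar v(t)}-(g_t-1)\Big|,$$
where $\bar v$ is the multiple of $I$ whose final value is the capital less the cost allowance. Its sublevel sets are 0-models. Propositions 2 and 1 of [7] address the two requirements above, in that order.

**Lemma 1.** *Consider the paths of the feasible portfolios with $F\le D$. Suppose that they can be divided into at most $2^b$ classes so that every positive combination within a class has $F\le D'$. Then a $b$-model with guarantee $(D,D')$ exists. In a free instance the converse holds. The same is true for any scale invariant error measure.*

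*Proof.* Label the classes by distinct vectors $\zeta\in\{0,1\}^b$, and let $Q$ be the convex hull of the labelled points $(c,z,\zeta)$. Each label is an extreme point of the cube, so an accepted portfolio is a convex combination within one class.

Conversely, in a free instance, classify each portfolio by a vector $\zeta$ with which it is accepted. A positive combination within a class, scaled to $v(T)=1$, is a convex combination. It is therefore feasible and accepted. $\square$

**Example 1.** Let $T$ be even and $0<A\le1$. Let $I(t)$ be $1$ for even $t$ and $1+A$ for odd $t$. Take $N=2$, $K=1$, and the other parameters as in a free instance, so that $\bar v=I$. For small $\delta>0$ put $\delta'=AT\delta$ and
$$S_1(t)=(1+\delta)I(t),\quad S_2(t)=I(t)+\delta'\quad(t<T),\qquad S_1(T)=S_2(T)=1.$$
Since $|g_t-1|\ge A/(1+A)$, we have
$$\bar F(S_1)=\delta\Big(1+\sum_{t\le T-2}|g_t-1|\Big)>\frac{\delta'}{1+A}=\bar F(S_2).$$
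So the approximation selects asset 2. However,
$$F(S_1)\le\frac{\delta}{1+A},\qquad F(S_2)\ge\frac{(T-1)A\,\delta'}{(1+A)(1+A+\delta')}.$$
As $\delta\to0$, both errors vanish, while their ratio is at least $A^2T(T-1)/(1+A)-o(1)$. Comparing $F(S_2)$ with $\bar F(S_2)$ also shows that the factor $T$ in (1) is necessary.

## 3. Limits of the approximation.

By Lemma 1, the question for $b=0$ is how badly a sum of good paths can track the index.

### 3.1. Two inequalities.

**Proposition 1.** *Let $v$ be a finite sum of paths $v_k$.*

*(a) If $0<D<1$ and $F(v_k)\le D$ for all $k$, then $F(v)\le\Phi(D)$.*

*(b) If $D>0$ and $L(v_k)\le D$ for all $k$, then $L(v)\le\Psi(D)$.*

We treat both cases together. Put $\pi(q)=1-q$ in case (a) and $\pi(q)=e^{-q}$ in case (b). Let $\kappa(y)=\ln y$ for $y\ge1$ and $\kappa(y)=\pi^{-1}(y)$ for $0<y\le1$. Let $\bar\beta=1/\pi(D)$. For $0\le\rho\le D$ and $1\le\beta\le\bar\beta$, define
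$$H(\rho,\beta)=\max_{0\le q\le\rho}\ e^{\rho-q}\big(2-\beta\pi(q)\big)-1.\tag{4}$$
Here $\rho$ represents the error that a path may still incur. It spends $\rho-q$ on a rise and then $q$ on a fall.

Differentiation shows that the maximizer is $q=\min(\rho,q^*)$, where $q^*=2-2/\beta$ in case (a) and $q^*=\ln\beta$ in case (b). For $\rho\le q^*$ we get $H=1-\beta\pi(\rho)$. For $\rho\ge q^*$ we get $H=\beta e^{\rho-q^*}-1$ in case (a) and $H=e^\rho/\beta-1$ in case (b). These formulas show that $H$ is $C^1$, with
$$\partial_\rho H\ge1,\qquad B(\rho,\beta):=-\partial_\beta H=e^{\rho-q}\pi(q)>0.\tag{5}$$
They also give $H(0,\beta)=1-\beta$ and $H(D,\bar\beta)=0$. Hence
$$H(\rho,1)\ge0\ge H(\rho,\bar\beta).\tag{6}$$

At $\rho=D$, write $q=\min(D,q^*)$ and introduce the following functions of $\beta$:
$$M=e^{D-q},\qquad B_D=M\pi(q),\qquad h=H(D,\beta)\ge0,$$
$$Z=h+\beta-1,\qquad V=h+(\beta-1)B_D=2M-1-B_D,\qquad \mu=V/Z.$$
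By (5), $Z\ge D$, and $V\ge\pi(D)Z$ because $B_D\ge\pi(D)$. All these functions are Lipschitz.

**Lemma 2.**

*(i) If $\kappa(y)\le\rho$, then $|y-1|+yH(\rho-\kappa(y),\beta)\le H(\rho,\beta)$.*

*(ii) If $a_j\ge0$ and $\sum_ja_jH(\rho_j,\beta)=0$, then $\sum_ja_jB(\rho_j,\beta)\le\mu(\beta)\sum_ja_j$.*

*(iii) The integral $\int_1^{\bar\beta}\mu$ equals $\Phi(D)$ in case (a) and $\Psi(D)$ in case (b).*

*Proof.* (i) Write $\kappa=\kappa(y)$, and let $q$ be the maximizer for $H(\rho-\kappa,\beta)$. If $y\ge1$, the left side equals the expression in (4) at $q$.

If $y<1$, then $y=\pi(\kappa)$. Put $P=e^{\rho-\kappa-q}\ge1$. The expression in (4) at $q+\kappa$ exceeds the left side by
$$2(P-1)(1-y)+\beta P\big(\pi(\kappa)\pi(q)-\pi(\kappa+q)\big)\ge0.$$

(ii) Fix $\beta$. As $\rho$ runs over $[0,D]$, $H$ increases from $1-\beta$ to $h$, so we may regard $B$ as a continuous function of $H$. For $\rho\le q^*$ it equals $(1-H)/\beta$. For $\rho\ge q^*$ it is a fixed positive multiple of $1+H$. It is therefore convex, and lies below the chord joining $(1-\beta,1)$ and $(h,B_D)$. At $H=0$ this chord has height $V/Z$. Summing with weights $a_j$ proves (ii).

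(iii) In case (a), $Z=\beta(M-1+q)$ and $V=(1+q)M-1$. Thus
$$\mu=\frac1\beta\Big(1+\frac{q(M-1)}{M-1+q}\Big).$$
The first term integrates to $\ln\bar\beta$. The second vanishes when $q=D$, and elsewhere $d\beta/\beta=dq/(2-q)$. This gives $\Phi(D)$.

In case (b), $M=e^D/\beta$ and $B_D=e^D/\beta^2$. Thus
$$\mu=\frac{2(e^D-1)}{(\beta-1)^2+e^D-1}-\frac1\beta,$$
whose integral over $[1,e^D]$ is $\Psi(D)$. $\square$

*Proof of Proposition 1.* A *state* is a finite list of pairs $(a_j,\rho_j)$ with $a_j\ge0$, $\rho_j\in[0,D]$ and $a=\sum_ja_j>0$. By (5) and (6), the function
$$G(\beta)=\sum_ja_jH(\rho_j,\beta)$$
has a unique zero $\beta\in[1,\bar\beta]$. Define the potential of the state as $W=\int_1^\beta\mu$.

Suppose that the state depends smoothly on $\tau\in[0,1]$, and that $\partial_\tau G\le-R(\tau)\le0$ for every fixed $\beta$. Implicit differentiation gives
$$\beta'\sum_ja_jB(\rho_j,\beta)\le-R.$$
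In particular $\beta'\le0$, so Lemma 2(ii) yields
$$W'=\mu(\beta)\beta'\le-R/a.\tag{7}$$

At time $t$ use the state $(x_k,\rho_k)$, where $x_k=v_k(t)/I(t)$ and $\rho_k$ is $D$ minus the error of $v_k$ before time $t$. Put
$$y_k=\frac{v_k(t+1)}{g_tv_k(t)},\qquad \bar y=\frac{\sum_kx_ky_k}{\sum_kx_k}=\frac{v(t+1)}{g_tv(t)}.$$
Let $\chi(y)=g_t|y-1|-\kappa(y)$ in case (a), and $\chi=0$ in case (b). In period $t$, the error of $v_k$ is $\kappa(y_k)+\chi(y_k)$, and the error of $v$ is $\kappa(\bar y)+\chi(\bar y)$. By (3), $\chi$ is nonnegative. It vanishes at 1 and is convex on each side of 1, so it is convex.

We move to the state at time $t+1$ in two stages.

*Stage 1.* Use the pairs $(x_k,\rho_k-\tau\chi(y_k))$. By (5), we may take $R=\sum_kx_k\chi(y_k)$. By (7) and Jensen's inequality, $W$ falls by at least $\chi(\bar y)$.

*Stage 2.* Put $\rho_k'=\rho_k-\chi(y_k)$. For each $k$, use the two pairs
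$$\big((1-\tau)x_k,\ \rho_k'\big),\qquad\big(\tau y_kx_k,\ \rho_k'-\kappa(y_k)\big).$$
By Lemma 2(i), we may take $R=\sum_kx_k|y_k-1|\ge|da/d\tau|$. By (7), $W$ falls by at least $|\ln\bar y|\ge\kappa(\bar y)$.

So in each period $W$ falls by at least the error of $v$. Since $0\le W\le\int_1^{\bar\beta}\mu$, Lemma 2(iii) finishes the proof. $\square$

### 3.2. Extremal markets.

**Proposition 2.** *Let the index be constant. For all large $n$ and all $T\ge2n^2$, each of the following holds for some paths $v_1,\dots,v_n$ with sum $v$.*

*(a) For $0<D<1$: $F(v_j)=D$ for all $j$, and $F(v)\ge\Phi(D)-O(1/n)$.*

*(b) For $D>0$: $L(v_j)=D$ for all $j$, and $L(v)\ge\Psi(D)-O(1/n)$.*

*(c) For $D>0$: $F(v_j)=D$ for all $j$, all returns lie in $[-D/n,D/n]$, and $F(v)\ge\Psi(D)-O(1/n)$.*

*Proof.* Use $\pi(q)=1-q$ for (a), and $\pi(q)=e^{-q}$ for (b) and (c). Put
$$\Delta=(\bar\beta-1)/n,\qquad\beta_j=\bar\beta-j\Delta,\qquad q_j=\min(D,q^*(\beta_j)).$$
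Path $j$ is constant outside the $j$th block of $2n$ periods. In each of the first $n$ periods of that block it has return $(D-q_j)/n$. For (a), it then has a single return $-q_j$. For (c), it then has $n$ returns $-q_j/n$. For (b), use the numbers of (c) as logarithmic returns.

Each path has error exactly $D$. Relative to its initial value, path $j$ has peak and final value
$$M_j=M(\beta_j)+O(1/n),\qquad B_j=B_D(\beta_j)+O(1/n).$$

It remains to scale the paths. Let $\theta=h/Z$. Since $h'=-B_D$, we have
$$\theta'=-V/Z^2,\qquad\theta+(1-\theta)B_D=V/Z.\tag{8}$$
So $\theta_j=\theta(\beta_j)$ increases strictly from $\theta_0=0$ to $\theta_n=1$. Define $Y_0=1$ and
$$u_j=\frac{\theta_j-\theta_{j-1}}{\theta_j+(1-\theta_j)B_j},\qquad Y_j=Y_{j-1}\big(1+u_j(B_j-1)\big).$$
These definitions imply
$$\theta_jY_j=\theta_{j-1}Y_{j-1}+B_ju_jY_{j-1},\qquad(1-\theta_j)Y_j=(1-\theta_{j-1})Y_{j-1}-u_jY_{j-1}.$$
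The first identity shows that $Y_j>0$. Give path $j$ the initial value $u_jY_{j-1}$. By telescoping, at the end of block $j$ the first $j$ paths sum to $\theta_jY_j$, and the others sum to $(1-\theta_j)Y_j$.

Within block $j$, the sum therefore rises monotonically from $Y_{j-1}$ to $Y_{j-1}(1+u_j(M_j-1))$ and then falls monotonically to $Y_j$. By (8), $u_j=\Delta/Z(\beta_j)+O(n^{-2})$, so $v=Y_{j-1}(1+O(1/n))$ throughout the block. In either measure, the error of $v$ in the block is thus
$$u_j(2M_j-1-B_j)+O(n^{-2})=\mu(\beta_j)\Delta+O(n^{-2}).$$
Sum over $j$ and apply Lemma 2(iii). $\square$

**Corollary 1.**

*(a) For $0<D<1$,*
$$\Phi(D)-O(T^{-1/2})\le\Gamma_0(D,T)\le\Phi(D).$$

*(b) For the measure $L$, the same holds with $\Psi$ in place of $\Phi$, for every $D>0$.*

*(c) Fix $D>0$ and $0<A<1$. In place of (3), assume that all asset and index returns lie in $[-A,A]$. For large $T$, the best worst-case guarantee of a 0-model for $F$ lies between $\Psi(D)-O(T^{-1/2})$ and $(1+A)\Psi(D/(1-A))$.*

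*Proof.* For the lower bounds, use the paths of Proposition 2, with $n=\lfloor\sqrt{T/2}\rfloor$, as the assets of a free instance, and apply Lemma 1. The upper bounds follow from Proposition 1 and Lemma 1. For (c), note that $(1-A)L\le F\le(1+A)L$ for every portfolio, by the mean value theorem. $\square$

Proposition 2(c) and Proposition 1(a) also show that $\Psi\le\Phi$ on $[0,1)$.

The lower bound extends to the portfolio that an approximate objective selects, provided that the objective depends only on the paths of the portfolio and the index. The objective $\bar F$ is of this kind.

**Corollary 2.** *Let the index be constant, let $0<D<1$, and let $f$ be any quasiconvex function on the paths with $v(T)=1$. There is an instance with $N=2$ and $K=1$ whose optimal error is at most $D$, and in which some minimizer of $f$ has $F\ge\Phi(D)-O(T^{-1/2})$.*

*Proof.* Scale $v$ and each $v_j$ of Proposition 2(a) to final value 1. Then $v$ is a convex combination of the $v_j$, so $f(v)\le f(v_j)$ for some $j$. Take $v$ and $v_j$ as the two assets, with the other parameters as in a free instance. $\square$

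### 3.3. Mean square error.

Put $E(v)=\sqrt{TF_2(v)}$, which is $T$ times the root mean square error.

**Proposition 3.**

*(a) If $v=\sum_kv_k$ and $E(v_k)\le D<\sqrt T$ for all $k$, then*
$$E(v)^2\le D^2+\frac{D^4}{16(1-D/\sqrt T)^2}.$$

*(b) Let the index be constant and $D>0$. For all large $T$, there are paths with $E(v_k)\le D$ whose sum satisfies $E(v)^2\ge D^4/125$.*

*Proof.* (a) Put $R=D^2/T$ and $s_k(t)=\sum_{r<t}e_r(v_k)^2\in[0,R]$. Let $\bar s_t$ be the mean of $s_k(t)$ under the weights $w_k=v_k(t)/v(t)$. Under these weights, $e_t(v_k)$ has mean $\bar e=e_t(v)$ and some variance $\sigma^2$. The weights at time $t+1$ are $w_k(g_t+e_t(v_k))/(g_t+\bar e)$. Hence
$$\bar s_{t+1}-\bar s_t=\bar e^2+\sigma^2+\frac{\operatorname{Cov}_w\big(e_t(v_k),s_k(t+1)\big)}{g_t+\bar e}.$$
The covariance is at least $-\sigma R/2$, and $g_t+\bar e\ge1-\sqrt R$. Minimizing over $\sigma$ gives
$$\bar e^2\le\bar s_{t+1}-\bar s_t+\frac{R^2}{16(1-\sqrt R)^2}.$$
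Sum over $t$, use $\bar s_T\le R$, and multiply by $T$.

(b) In this part $\pi$ is the usual constant. Let $\ell=2\pi/D^2$, $d=8\pi\ell/3$ and $f(s)=1/(\ell^2+s^2)$. Then $\int_{\mathbb R}(f'/f)^2=2\pi/\ell=D^2$.

By Poisson summation, $\phi(s)=\sum_{k\in\mathbb Z}f(s-kd)$ is a constant multiple of $1/(1-2r\cos(2\pi s/d)+r^2)$, where $r=e^{-2\pi\ell/d}=e^{-3/4}$. Therefore
$$\ln\phi(s)=\text{const}+2\sum_{j\ge1}\frac{r^j}{j}\cos\frac{2\pi js}{d}.$$
By Parseval's identity, the mean of $(\phi'/\phi)^2$ is
$$\Big(\frac{2\pi}d\Big)^2\frac{2r^2}{1-r^2}=\frac{9D^4}{32\pi^2(e^{3/2}-1)}>\frac{D^4}{125}.$$
So its integral over some unit interval exceeds $D^4/125$. The series for $\phi$ converges in $C^1$ on that interval, so the same is true of a finite partial sum. For each single term, the corresponding integral is strictly below $D^2$.

Sample these terms at $T+1$ equally spaced points of the interval. For any positive $C^1$ function $\psi$, the sampled path satisfies $E^2\to\int(\psi'/\psi)^2$ as $T\to\infty$. This proves (b). $\square$

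By Lemma 1, for fixed $D$ and $T\to\infty$, the best worst-case guarantee of a 0-model for $E$ lies between $\max(D,D^2/\sqrt{125})$ and $D\sqrt{1+D^2/16}+o(1)$. Since $1+125/16<9$, these bounds are within a factor of 3 for large $T$.

## 4. Better models.

### 4.1. A network model.

The convex hull in Lemma 1 is not explicit. We now give a linear system that is almost as good in the worst case. Its nodes record the time and the error spent so far, and money flows along its arcs.

Let $\alpha\in\{1,2\}$ and $F_1=F$. Fix a level $R>0$ and $0<\eta\le1$ with $(1+\eta)R<1$. Put $J=\lceil T/\eta\rceil$. For $0\le t<T$ and $0\le i\le j\le J$, introduce variables $a_{tij}\ge0$ and $a'_{tij}$, subject to
$$\begin{aligned}
&|a'_{tij}-g_ta_{tij}|\le\big((j-i+1)R/J\big)^{1/\alpha}a_{tij},\\
&\sum_{i\le j}a'_{t-1,i,j}=\sum_{l\ge j}a_{tjl}\qquad(1\le t<T,\ 0\le j\le J),\\
&v(t)=\sum_{i\le j}a_{tij}\quad(t<T),\qquad v(T)=\sum_{i\le j}a'_{T-1,i,j}.
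\end{aligned}\tag{9}$$
The sums in the last line run over both $i$ and $j$. With $v$ the path of $c$, this is a linear system with $O(T^3/\eta^2)$ new continuous variables and constraints.

**Proposition 4.** *Every path with $F_\alpha\le R$ extends to a solution of (9). In every solution with $v(T)>0$, $v$ is a sum of paths with $F_\alpha\le(1+\eta)R$. In particular, for $\alpha=1$ and $R=D$, system (9) is a 0-model with guarantee $(D,\Phi((1+\eta)D))$.*

*Proof.* Given a path with $F_\alpha\le R$, put $j_t=\lfloor(J/R)\sum_{r<t}|e_r(v)|^\alpha\rfloor$. Set $a_{tj_tj_{t+1}}=v(t)$ and $a'_{tj_tj_{t+1}}=v(t+1)$, and set all other variables to zero. Then (9) holds.

Conversely, take a solution. The coefficient on the right of the first constraint is below $1\le g_t$. So $a'_{tij}$ is positive when $a_{tij}$ is positive, and zero otherwise. For each sequence $j_0\le\dots\le j_T$ along which every $a_{tj_tj_{t+1}}$ is positive, define a path with initial value
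$$a_{0j_0j_1}\prod_{t=1}^{T-1}\frac{a_{tj_tj_{t+1}}}{\sum_la_{tj_tl}}$$
and gross return $a'_{tj_tj_{t+1}}/a_{tj_tj_{t+1}}$ in period $t$.

The fractions leaving each node that is reached sum to 1. By the second constraint and induction on $t$, the paths that use an arc $(t,i,j)$ have total value $a_{tij}$ at time $t$ and $a'_{tij}$ at time $t+1$. So the paths sum to $v$. Each of them has
$$F_\alpha\le\sum_t(j_{t+1}-j_t+1)R/J\le(J+T)R/J\le(1+\eta)R.$$
The last assertion follows from Proposition 1(a). $\square$

Suppose that the optimal error $D^*=\min F$ satisfies $0<(1+\eta)^2D^*<1$. Add (9) to the practical constraints, and take the smallest feasible level among the integer powers of $1+\eta$. This level is at most $(1+\eta)D^*$, so every solution has
$$F\le\Phi\big((1+\eta)^2D^*\big).$$
Unlike (1), this compares the selected portfolio with the true optimum, and it involves none of $A$, $C(T)$ and $\epsilon_2$. For $\alpha=2$, Proposition 3(a) gives the corresponding guarantee.

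### 4.2. Additional binary variables.

By Corollary 1, further improvement requires more integer variables. The next result shows how much binary variables can achieve.

**Proposition 5.**

*(a) For all $b\ge0$ and every integer $k$ with $1\le k\le\min(D,T)$,*
$$\Gamma_b(D,T)\ge\lfloor T/k\rfloor\,2^{-b/k}.$$
*In particular, $\Gamma_0(D,T)\ge T$ for $D\ge1$.*

*(b) Fix $D>0$ and put $k=\lfloor D\rfloor$. For all large $T$, uniformly in $0\le b\le\sqrt T$,*
$$\Gamma_b(D,T)-D=\Theta(\lambda+\xi),\qquad\lambda=\frac{\log_2T}{b+\log_2T},$$
*where $\xi=T2^{-b/k}$ if $k\ge1$ and $\xi=0$ if $k=0$.*

*Proof.* For the lower bounds, the index is constant and the paths described are the assets of a free instance. The classes are those of Lemma 1.

*Part (a).* Take $k$ blocks of $n=\lfloor T/k\rfloor$ periods, and let $0<\omega<1/n$. Consider the $n^k$ paths that are multiplied by $\omega^n$ in exactly one period of each block and are otherwise constant. Each has $F<k\le D$.

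Some class contains at least $n^k2^{-b}$ of these paths. In some block, its members therefore fall in $r\ge n2^{-b/k}$ distinct periods $t_1<\dots<t_r$. Choose one member for each $t_i$, and scale it to value $\omega^i$ at the start of that block.

The sum of the chosen paths is at least $\omega^i$ at time $t_i$ and at most $n\omega^{i+1}$ at time $t_i+1$. Its error is thus at least $r(1-n\omega)$. Let $\omega\to0$.

*Lower bound in (b).* Put $m=\lceil2D\rceil+\lceil8b/\log_2T\rceil$ and $d=D/m\le1/2$. Take $m$ blocks of $n=\lfloor T/m\rfloor$ periods. For large $T$ we have $n\ge4T^{1/4}$. Consider the $n^m$ paths that start at 1, have return $-d$ in exactly one period of each block, and are otherwise constant. Each has $F=D$, and they agree at the ends of the blocks.

At most $2^mn^{m/2}$ of these paths differ from a given one in fewer than $m/2$ blocks. The largest class has more members than this, because
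$$(n/4)^{m/2}\ge T^{m/8}>2^b.$$
So it contains two paths that differ in at least $m/2$ blocks. In each such block their sum has error
$$\frac d2+\frac d{2-d}\ge d+\frac{d^2}4,$$
and in each other block it has error $d$. Hence $\Gamma_b-D\ge D^2/(8m)$, which is at least a constant times $\lambda$.

It remains to include $\xi$ when $k\ge1$. There are three cases.

- If $\xi\ge4kD$, part (a) gives $\Gamma_b-D\ge\xi/(4k)$.
- If $\xi<4kD$ and $b\le2k\log_2T$, then $\lambda\ge1/(2k+1)$, so $\xi=O(\lambda)$.
- If $b>2k\log_2T$, then $\xi\le2^{-b/(2k)}\le2k/b\le4k\lambda$.

*Upper bound in (b).* Let $m\ge1$ be an integer and $d=D/m$. For a path with $F\le D$, let $s_t$ be its error before time $t$. Call period $t$ a *crossing* if $s_t\le id<s_{t+1}$ for some $i\in\{1,\dots,m-1\}$. There are at most $m-1$ crossings. A run of consecutive periods without a crossing has error at most $d$.

We first show that
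$$\Gamma_b=O(1+\xi).\tag{10}$$
For $k=0$, this follows from Proposition 1. For $k\ge1$, take $m=k+1$, so that $d<1$. Divide the periods into at most $\lfloor2^{b/k}\rfloor$ windows of at most $2\xi+1$ periods each. Classify each path by a $k$-tuple of windows that contains all its crossings. There are at most $2^b$ classes.

For a positive combination within a class, apply (2) inside the chosen windows and Proposition 1(a) on the at most $k+1$ remaining runs. Its error is at most $kD(2\xi+1)+(k+1)\Phi(d)$. Lemma 1 now gives (10).

Next put $m=\lfloor b/(7\log_2T)\rfloor$. If $m<2D$, then $\lambda$ is bounded below and (10) suffices. Otherwise $d=D/m\le1/2$. Cut each path into its crossing periods and the at most $m$ runs that remain. Classify it by its crossings and by the error on each segment, rounded up to a multiple of $D/m^2$. The number of classes is at most
$$(T+1)^m(m^2+1)^{2m}\le T^{7m}\le2^b.$$

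The rounded errors sum to at most $D+2D/m$, and on each run the rounded error is at most $d$. The definition of $\Phi$ gives $\Phi(x)\le x+2x^2$ for $0\le x\le1/2$. Apply (2) on the crossings and on runs of zero error, and Proposition 1(a) on the other runs. Every positive combination within a class then has
$$F\le D+\frac{2D}m+2md^2=D+O(1/m)=D+O(\lambda).$$
Lemma 1 finishes the proof. $\square$

Thus, at a fixed level $D\ge1$, a guarantee independent of $T$ is possible exactly when $b\ge\lfloor D\rfloor\log_2T-O(1)$. At any fixed level, reducing the excess $\Gamma_b-D$ to a sufficiently small fixed $\eta$ takes $\Theta(\eta^{-1}\log T)$ binary variables as $T\to\infty$.

## 5. Numerical values.

As $D\to0$,
$$\Phi(D)=D+\tfrac7{12}D^2+O(D^3),\qquad\Psi(D)=D+\tfrac13D^2+O(D^3).$$
Table 1 lists some values.

**Table 1.** Best worst-case guarantee of a 0-model as $T\to\infty$

| Level $D$ | 0.25 | 0.50 | 0.75 | 1.00 |
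|---|---|---|---|---|
| Simple returns | 0.29 | 0.72 | 1.45 | $\infty$ |
| Logarithmic returns | 0.27 | 0.59 | 0.97 | 1.41 |

By Corollary 1(c), the second row is also the limit for simple returns as the bound on one-period returns tends to zero.

The in-sample mean absolute errors in Table 3 of [7] lie between about $0.0045$ and $0.0095$, with $T=145$. These are total errors of about $0.7$ to $1.4$. At such levels the worst-case cost of convexity is substantial. This does not imply a comparable loss on those particular data.

## 6. Conclusions.

For mean absolute error, we found the best worst-case guarantee of a convex model of buy-and-hold tracking as the horizon grows. It is $\Phi$ for simple returns below level 1, and $\Psi$ for logarithmic returns at every level. A linear network model nearly attains $\Phi$ with no integer variables beyond those of [7]. Proposition 5 gives the order of what up to $\sqrt T$ further binary variables can add.

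The lower bounds for general models let the portfolio size grow, and they do not cover additional general integer variables. The divergence at level 1 needs assets that can lose almost all their value in one period. The network model is polynomial but large, and we have not tested it numerically. For mean square error, our bounds leave a gap of a factor less than 3.
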